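# A short proof of the spline structure in ℓ₁ regularized data and gradient fitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the functional of Didas, Setzer and Steidl on a uniform one-dimensional grid of $N$ points. It combines an $\ell_2$ data term, an $\ell_2$ gradient term with weight $\alpha\ge 0$, and the $\ell_1$ norm of the differences of order $m$, where $1\le m<N$. Their main theorem is a kernel identity. It implies that the solution of the associated contact problem, extended by $m$ values at each end, is a discrete spline of order $2m$ with $\alpha$-defect three whose knots are contact points. We prove this identity, for even and odd $m$ at once, by taking $m$-th differences of the linear system that defines the kernel. No diagonalization and no Toeplitz plus Hankel calculus is needed for this. The formula for the differences of a cosine then shows that our boundary values are exactly those of the original statement.

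**Short title:** Splines in gradient fitting

**AMS Subject Classification:** 41A15, 65D07, 65K10

**Key words:** higher order $\ell_1$ regularization, gradient fitting, contact problem, discrete splines, splines with defect, reflecting boundary conditions.

## 1 Introduction

Total variation denoising [5] keeps the jumps of a signal but tends to turn ramps into stairs. A penalty on higher order differences removes the stairs at the price of rounding off the jumps. As a compromise, Didas, Setzer and Steidl [1, 2] fit the first differences of the data along with their values. For a signal $f\in\mathbb R^N$ they minimize

$$
\Phi(u)=\frac12\|f-u\|_2^2+\frac\alpha2\|D_1f-D_1u\|_2^2+\beta\|D_mu\|_1, \tag{1}
$$

where $D_m$ is the forward difference matrix of order $m$, $1\le m<N$, $\alpha\ge0$ and $\beta>0$.

The minimizer is tied to a contact problem, whose solution $U$ stays in a tube and touches its wall at certain points. For $\alpha=0$, Steidl, Didas and Neumann [6] described the solutions by discrete splines in the sense of Mangasarian and Schumaker [4]. This case is also known as trend filtering, see [3, 9]. For general $\alpha\ge0$ the structure of $U$ is given by the main result of [1], namely Theorem 2.5 with its Corollary 2.6. It says that the $2m$-th differences of a suitably extended kernel matrix $K$ form a tridiagonal Toeplitz matrix. Hence the corresponding extension of $U$ is a discrete spline with $\alpha$-defect three.

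The proof in [1] rests on three lemmas. The first links the sine and cosine transforms to Toeplitz plus Hankel matrices. The second computes the symbol of the binomial filter and removes the Hankel corners. The third gives a spectral representation of $K^{-1}$ for each parity of $m$. A further matrix computation, written out for even $m$, then yields the theorem. We know of no other proof for $\alpha>0$. Our numbering and comparisons refer to the preprint [1], since we have seen only the abstract of the journal version [2].

Our proof uses none of these lemmas. With $A=I+\alpha D_1^{\mathrm T}D_1$, the relation $U=Kc$ means that

$$
D_m^{\mathrm T}U=Au,\qquad D_mu=c
$$

for some $u$. We apply $D_m$ to the first equation. The left side becomes a $2m$-th difference of $U$. On the right, $A$ is a three-point filter, and such a filter commutes with differences. So we obtain the same filter applied to $c$, together with one extra term at each end. These two terms supply the boundary values in the theorem. Trigonometric matrices appear only afterwards, because [1] uses them to write down the boundary values and we want to recover that formula too.

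The two equations above, the contact problem and the statement of the theorem come from [1]. The case $\alpha=0$, in which no boundary terms occur, goes back to [6]. Treating Neumann conditions by reflection, and the link to the cosine transform, are classical, see [7, 8]. Our contribution is the direct derivation.

Section 2 has three parts. Subsection 2.1 fixes the notation and writes the matrices as operations on sequences. Subsection 2.2 recalls how the contact problem arises. Subsection 2.3 contains the theorem, its proof and the consequences for the minimizer of (1).

## 2 Data and gradient fitting in 1d

### 2.1 Discrete setting

Throughout, let $1\le m<N$ and $\alpha\ge0$, and put $M:=N-m$ and $n:=\lfloor m/2\rfloor$. Vector components are numbered from $0$. We write $e_j$ for the unit vectors and $x_{\rm rev}$ for the vector $x$ in reversed order. For a sequence $x$ let $\Delta x_j:=x_{j+1}-x_j$, so that

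$$
\Delta^m x_j=\sum_{k=0}^m(-1)^{m-k}\binom mk x_{j+k}. \tag{2}
$$

The matrix $D_m=D_{m,N}\in\mathbb R^{M,N}$ is given by $D_mx=(\Delta^mx_j)_{j=0}^{M-1}$. It has full row rank, and $A:=I_N+\alpha D_1^{\mathrm T}D_1$ is positive definite. Thus the kernels

$$
K:=(D_mA^{-1}D_m^{\mathrm T})^{-1},\qquad \tilde K:=A^{-1}D_m^{\mathrm T}K
$$

exist. They are called $K_m(\alpha)$ and $\tilde K_m(\alpha)$ in [1]. By definition,

$$
D_m^{\mathrm T}K=A\tilde K,\qquad D_m\tilde K=I_M. \tag{3}
$$

**Continuation by zero.** For $U\in\mathbb R^M$ set $U_j:=0$ if $j\notin\{0,\dots,M-1\}$. Transposing (2) gives

$$
(D_m^{\mathrm T}U)_j=(-1)^m\Delta^mU_{j-m},\qquad j=0,\dots,N-1. \tag{4}
$$

**Continuation by reflection.** We continue $u\in\mathbb R^N$ to all integers by the rule $u_{-1-j}=u_j=u_{2N-1-j}$. In particular, $u_{-1}=u_0$ and $u_N=u_{N-1}$. The inner components of $D_1^{\mathrm T}D_1u$ are $-u_{j-1}+2u_j-u_{j+1}$, and the outer ones are $u_0-u_1$ and $u_{N-1}-u_{N-2}$. Therefore

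$$
(Au)_j=-\alpha u_{j-1}+(1+2\alpha)u_j-\alpha u_{j+1},\qquad j=0,\dots,N-1. \tag{5}
$$

**Reversal.** By (2), both $D_m$ and $D_m^{\mathrm T}$ commute with reversal up to the factor $(-1)^m$. Hence $A$ and $K$ commute with reversal, and

$$
\tilde Kc_{\rm rev}=(-1)^m(\tilde Kc)_{\rm rev},\qquad c\in\mathbb R^M. \tag{6}
$$

### 2.2 Contact problem

We recall from [1] how $K$ enters the minimization. This is needed only for Corollary 2.2. For $\beta>0$, the functional

$$
\Phi(u)=\tfrac12(f-u)^{\mathrm T}A(f-u)+\beta\|D_mu\|_1
$$

is coercive and strictly convex, so it has a unique minimizer $\hat u$. Put

$$
c:=D_m\hat u,\qquad U:=Kc,\qquad F:=KD_mf,\qquad \Xi:=\{j:c_j\ne0\}. \tag{7}
$$

The condition $0\in\partial\Phi(\hat u)$ says that $A(f-\hat u)=D_m^{\mathrm T}V$ for some $V$ with $\|V\|_\infty\le\beta$ and $V_j=\beta\operatorname{sgn}c_j$ for $j\in\Xi$. Multiplying by $KD_mA^{-1}$ we get $F-U=V$. Thus $U$ solves the *contact problem*

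$$
\|F-U\|_\infty\le\beta,\qquad U_j=F_j-\beta\operatorname{sgn}c_j\quad(j\in\Xi). \tag{8}
$$

In particular, $U$ touches the wall of the tube around $F$ at every index in $\Xi$.

### 2.3 Spline structure of the solution

**Discrete splines.** We use the terminology of [1]. A vector $s$ is a *discrete polynomial spline of order $r$ with knots $J+\lfloor r/2\rfloor$* if $D_rs$ is a linear combination of the $e_j$, $j\in J$. It is such a spline *with $\alpha$-defect 3* if $D_rs$ is instead a linear combination of the vectors

$$
-\alpha e_{j-1}+(1+2\alpha)e_j-\alpha e_{j+1},\qquad j\in J.
$$

Here unit vectors with an index out of range are zero. In $\mathbb R^M$, these vectors for $j=0,\dots,M-1$ are the columns of the tridiagonal Toeplitz matrix

$$
T:=\operatorname{tridiag}(-\alpha,\,1+2\alpha,\,-\alpha)\in\mathbb R^{M,M}.
$$

**Trigonometric notation.** The following matrices occur only in part ii) of the theorem. Let

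$$
C_N:=\sqrt{\tfrac2N}\Big(\varepsilon_j\cos\tfrac{j(2k+1)\pi}{2N}\Big)_{j,k=0}^{N-1},\qquad
S_{N-1}:=\sqrt{\tfrac2N}\Big(\sin\tfrac{jk\pi}{N}\Big)_{j,k=1}^{N-1},
$$

where $\varepsilon_0:=1/\sqrt2$ and $\varepsilon_j:=1$ otherwise. The only fact we quote about them is that the cosine matrix $C_N$ is orthogonal [7]. With $\lambda_j:=2\sin\frac{j\pi}{2N}$ and $\mu_j:=\lambda_j^{2m}/(1+\alpha\lambda_j^2)$, set

$$
G:=\begin{cases}
C_N^{\mathrm T}\operatorname{diag}(\mu_j)_{j=0}^{N-1}\,C_N & \text{if } m=2n,\\[2pt]
S_{N-1}\operatorname{diag}(\mu_j)_{j=1}^{N-1}\,S_{N-1} & \text{if } m=2n+1.
\end{cases}
$$

Finally, let $R_n:=(0_{M,n},I_M,0_{M,n})\in\mathbb R^{M,M+2n}$.

**The kernel identity.** The two parts of the next theorem together are Theorem 2.5 of [1].

**Theorem 2.1** *Let $1\le m<N$ and $\alpha\ge0$. Define $z\in\mathbb R^M$ by*

$$
z^{\mathrm T}c:=(-1)^m\Delta^mu_{-1}\qquad(c\in\mathbb R^M), \tag{9}
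$$

*where $u:=\tilde Kc$ and $u_{-1}:=u_0$.*

i) *We have*

$$
(-1)^mD_{2m,N+m}\,K^{\rm ext}=T,\qquad\text{where}\quad
K^{\rm ext}:=\begin{pmatrix}\alpha z^{\mathrm T}\\ 0_{m-1,M}\\ K\\ 0_{m-1,M}\\ \alpha z_{\rm rev}^{\mathrm T}\end{pmatrix}. \tag{10}
$$

ii) *If $m=1$, then $z=0$. If $m\ge2$, then $z^{\mathrm T}$ is the $n$-th row of $(-1)^mGR_n^{\mathrm T}K$, the top row being counted as the first.*

**Proof.** i) Fix $c\in\mathbb R^M$. Continue $U:=Kc$ by zero and $u:=\tilde Kc$ by reflection, and put $\gamma_j:=\Delta^mu_j$. By (3) we have $\gamma_j=c_j$ for $j=0,\dots,M-1$, and $D_m^{\mathrm T}U=Au$. By (4) and (5) the last equation reads

$$
(-1)^m\Delta^mU_{j-m}=-\alpha u_{j-1}+(1+2\alpha)u_j-\alpha u_{j+1},\qquad j=0,\dots,N-1.
$$

Taking $m$-th differences in $j$ gives

$$
(-1)^m\Delta^{2m}U_{j-m}=-\alpha\gamma_{j-1}+(1+2\alpha)\gamma_j-\alpha\gamma_{j+1},\qquad j=0,\dots,M-1.
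$$

In vector form this is

$$
(-1)^mD_{2m,N+m}\begin{pmatrix}0_m\\U\\0_m\end{pmatrix}+\alpha\gamma_{-1}e_0+\alpha\gamma_Me_{M-1}=Tc.
$$

The first and last columns of $D_{2m,N+m}$ are $e_0$ and $e_{M-1}$. So the two extra terms are absorbed if we replace the first zero of the padded vector by $(-1)^m\alpha\gamma_{-1}$ and the last zero by $(-1)^m\alpha\gamma_M$.

The first of these values is $\alpha z^{\mathrm T}c$ by (9). By (6), passing from $c$ to $c_{\rm rev}$ turns $u_j$ into $(-1)^mu_{N-1-j}$, and hence $\gamma_j$ into $\gamma_{M-1-j}$. So the second value is $\alpha z^{\mathrm T}c_{\rm rev}=\alpha z_{\rm rev}^{\mathrm T}c$. The modified vector is therefore $K^{\rm ext}c$. Since $c$ was arbitrary, (10) follows.

ii) For $m=1$ we have $z^{\mathrm T}c=u_{-1}-u_0=0$. Let $m\ge2$. Using continuation by reflection, define $E\in\mathbb R^{M+2n,N}$ by

$$
(Eu)_k:=\Delta^mu_{k-n},\qquad k=0,\dots,M+2n-1.
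$$

Then $R_nE=D_m$. By (9), $z^{\mathrm T}$ is the $n$-th row, that is, the row $k=n-1$, of

$$
(-1)^mE\tilde K=(-1)^mEA^{-1}E^{\mathrm T}R_n^{\mathrm T}K.
$$

So it suffices to check that $EA^{-1}E^{\mathrm T}=G$.

Column $j$ of $C_N^{\mathrm T}$ is a multiple of $x_k=\cos\big((k+\frac12)\theta\big)$ with $\theta=j\pi/N$. This sequence already obeys the reflection rule. Since $x_{k-1}+x_{k+1}=(2-\lambda_j^2)x_k$, formula (5) gives

$$
AC_N^{\mathrm T}=C_N^{\mathrm T}(I_N+\alpha\Lambda^2),\qquad \Lambda:=\operatorname{diag}(\lambda_j)_{j=0}^{N-1}.
$$

Applying $\cos(t+\theta)-\cos t=\lambda_j\cos\big(t+\frac{\theta+\pi}2\big)$ a total of $m$ times, we get

$$
\Delta^mx_{k-n}=\lambda_j^m\cos\Big(\big(k-n+\tfrac{m+1}2\big)\theta+\tfrac{m\pi}2\Big).
$$

Thus $EC_N^{\mathrm T}$ equals $(-1)^nC_N^{\mathrm T}\Lambda^m$ for $m=2n$, and $(-1)^{n+1}(0_{N-1,1},S_{N-1})\Lambda^m$ for $m=2n+1$. In both cases the orthogonality of $C_N$ yields

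$$
EA^{-1}E^{\mathrm T}=(EC_N^{\mathrm T})(I_N+\alpha\Lambda^2)^{-1}(EC_N^{\mathrm T})^{\mathrm T}=G.\qquad\square
$$

For $m=1$ the statement in [1] refers to row number $n=0$. This has to be read as the zero row, which is what the formula for $S_{N-1}$ gives at $j=0$. No other value is possible when $\alpha>0$, since the first row of (10) then determines $z$.

**Consequences for the minimizer.** We can now read off Corollaries 2.1 and 2.6 of [1].

**Corollary 2.2** *Let $1\le m<N$, $\alpha\ge0$, $\beta>0$ and $f\in\mathbb R^N$. Let $\hat u$ minimize (1), and let $c$, $U$ and $\Xi$ be given by (7).*

i) *The vector $\hat u$ is a discrete polynomial spline of order $m$ with knots $\Xi+n$. Each column $\tilde Ke_k$ is such a spline with the single knot $k+n$.*

ii) *The vector*

$$
U^{\rm ext}:=\big(\alpha z^{\mathrm T}c,\ 0_{m-1}^{\mathrm T},\ U^{\mathrm T},\ 0_{m-1}^{\mathrm T},\ \alpha z_{\rm rev}^{\mathrm T}c\big)^{\mathrm T}\in\mathbb R^{N+m}
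$$

*is a discrete polynomial spline of order $2m$ with $\alpha$-defect 3 and knots $\Xi+m$. Up to the index shift by $m$, these knots are contact points of $U$. Each column $K^{\rm ext}e_k$ is a spline of the same order and $\alpha$-defect with the single knot $k+m$.*

**Proof.** Part i) restates $D_m\hat u=c$ and $D_m\tilde K=I_M$. By (10) we have $D_{2m,N+m}K^{\rm ext}e_k=(-1)^mTe_k$. Since $U^{\rm ext}=K^{\rm ext}c$, it follows that

$$
D_{2m,N+m}U^{\rm ext}=(-1)^m\sum_{j\in\Xi}c_j\,Te_j.
$$

Together with (8) this proves ii). $\square$

## References

[1] S. Didas, S. Setzer, and G. Steidl. Combined $\ell_2$ data and gradient fitting in conjunction with $\ell_1$ regularization. Preprint 143, DFG-Schwerpunktprogramm 1114, June 2006.

[2] S. Didas, S. Setzer, and G. Steidl. Combined $\ell_2$ data and gradient fitting in conjunction with $\ell_1$ regularization. *Advances in Computational Mathematics*, 30:79–99, 2009. doi:10.1007/s10444-007-9061-4.

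[3] S.-J. Kim, K. Koh, S. Boyd, and D. Gorinevsky. $\ell_1$ trend filtering. *SIAM Review*, 51(2):339–360, 2009.

[4] O. L. Mangasarian and L. L. Schumaker. Discrete splines via mathematical programming. *SIAM Journal on Control*, 9(2):174–183, 1971.

[5] L. I. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

[6] G. Steidl, S. Didas, and J. Neumann. Splines in higher order TV regularization. *International Journal of Computer Vision*, 70(3):241–255, 2006.

[7] G. Strang. The discrete cosine transform. *SIAM Review*, 41(1):135–147, 1999.

[8] G. Strang and S. MacNamara. Functions of difference matrices are Toeplitz plus Hankel. *SIAM Review*, 56(3):525–546, 2014.

[9] R. J. Tibshirani. Divided differences, falling factorials, and discrete splines: Another look at trend filtering and related problems. arXiv:2003.03886, 2020.
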